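# The Sharp Restricted Isometry Threshold for Compressed Sensing Matrices with Normalized Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis Pursuit recovers all $k$-sparse vectors when the restricted isometry constant $\delta_{2k}$ is below $1/\sqrt2$, and this bound is optimal for general matrices. Many matrices used by matrix-free solvers have more structure: their columns are normalized and their rows are orthogonal. We determine the optimal bound for this class.

For every $k$ and every real matrix with unit columns, we prove that $\delta_{2k+1}<\sqrt3-1\approx0.732$ guarantees exact and stable recovery. For $\delta_{2k}$ we obtain the bound $\sqrt3-1-\mathcal O(1/k)$. If the matrix is also a tight frame of size $m\times n$, the bound becomes an explicit function of $\rho=m/n$. This function equals $\sqrt3-1$ for $\rho\le2-\sqrt3$ and then increases to $2\sqrt2-2$. For every rational $\rho\in(0,1)$ and all large $k$, we construct tight frames with unit columns for which recovery fails just above it. Both results extend to constants of order $\lceil tk\rceil+1$ with $t\ge3/2$.

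The main tool bounds the Gram matrix above and below by diagonal matrices, with no loss in the restricted isometry constant when the columns are normalized. It also gives an eigenvalue bound for the preconditioner of Fountoulakis, Gondzio and Zhlobich, which is sharp for normalized columns.

**Keywords:** Compressed Sensing, Basis Pursuit, Restricted Isometry Property, Tight Frames, Diagonal Preconditioning.

**Mathematics Subject Classification:** 90C05, 90C25, 94A12, 42C15

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m<n$, and suppose that the system $Ax=\hat b$ has a $k$-sparse solution $\hat x$, that is, one with at most $k$ nonzero entries. The standard way to look for $\hat x$ is Basis Pursuit,

$$\text{BP:}\qquad \min_{x\in\mathbb R^n}\|x\|_1\quad\text{s.t.}\quad Ax=\hat b. \tag{1}$$

If only $b=\hat b+e$ with $\|e\|_2\le\eta$ is available, the constraint is relaxed to $\|Ax-b\|_2\le\eta$.

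Fountoulakis, Gondzio and Zhlobich [7] designed a matrix-free interior point method for such problems. Their analysis uses two properties of $A$. Its rows are orthonormal or nearly so, and $\sqrt{n/m}\,A$ has small restricted isometry constants $\delta_s$. With $\rho=m/n$, their Theorem 3 guarantees recovery by (1) if

$$\delta_{2k}<\frac{3\rho}{1+3\rho+\sqrt6}. \tag{2}$$

Their preconditioner replaces $A^{\mathsf T}A$ by $\rho I$. For partial Walsh–Hadamard and Fourier matrices, $\rho I$ is exactly the diagonal of $A^{\mathsf T}A$. We ask which function of $\rho$ is the best possible right-hand side of (2) for matrices with this diagonal.

The closest earlier results are the following.

- *Foucart* [5] proved recovery for $\delta_{2k}<3/(4+\sqrt6)$. Condition (2) was derived from his argument.
- *Davies and Gribonval* [4] constructed matrices with $\delta_{2k}$ arbitrarily close to $1/\sqrt2$ for which (1) fails. They also found tight conditions for matrices of unit spectral norm.
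- *Cai and Zhang* [3] proved that $\delta_{tk}<\sqrt{1-1/t}$ is sufficient for $t\ge4/3$, and that no larger constant works for large $k$. Sharp thresholds of this kind have recently been obtained for the rank-restricted matrix LASSO [12].

The counterexamples behind the constant $1/\sqrt2$ have squared column norms close to $1+1/\sqrt2$. Normalizing their columns raises $\delta_{2k}$ to about $2\sqrt2-2$. For normalized columns, these works therefore leave the threshold between $0.707$ and $0.829$. We know of no earlier result that narrows this interval.

In this paper we show that, as $k\to\infty$, the threshold for normalized columns is $\sqrt3-1$. At order $tk$ with $t\ge3/2$, it is $\sqrt{t^2-1}-(t-1)$, which always exceeds $\sqrt{1-1/t}$. When the rows of $A$ are orthonormal as well, we find the threshold for each ratio $\rho$.

Our proof first encloses the whole Gram matrix between diagonal matrices. Passing from sparse to arbitrary vectors by averaging is an established idea. It appears in the polytope lemma of [3] and in Oliveira's transfer principle [10], and our weighted norms are those that describe the $k$-support norm [1,9]. A sharp constant requires that the averaging lose nothing. We achieve this with a rounding lemma which costs a single extra nonzero entry. Our counterexamples start from the two-level null vectors of [3,4]. We add one large eigenvalue and then complete the matrix to a tight frame.

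Section 2 describes the matrices and states the main results. Section 3 derives the diagonal bounds. Sections 4 and 5 prove recovery below the threshold and failure above it. Section 6 applies the diagonal bounds to the preconditioner of [7].

## 2 Properties of Normalized Compressed Sensing Matrices

All matrices are real. We write $1_J$ for the indicator vector of a set $J$ and $\mathbf 1$ for the vector of all ones. The vector $h_J$ is the restriction of $h$ to $J$.

**Definition 1.** Let $\Phi\in\mathbb R^{m\times n}$ have Gram matrix $G=\Phi^{\mathsf T}\Phi$. Its restricted isometry constant of order $s$ is
$$\delta_s=\max_{|J|\le s}\|G_{JJ}-I\|_2 .$$

Scaling $A$ and $\hat b$ together does not change (1), so we work with $\Phi=\sqrt{n/m}\,A$. Three properties are relevant.

- **P1:** The rows of $A$ are orthonormal. Equivalently, $\Phi$ is a tight frame: $\Phi\Phi^{\mathsf T}=\rho^{-1}I$ with $\rho=m/n$.
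- **P2:** The constant $\delta_s$ of $\Phi$ is below a given bound.
- **P3:** The columns of $\Phi$ have unit norm. Equivalently, $\delta_1=0$.

The first two come from [7], with P1 taken in its exact form. Partial Walsh–Hadamard matrices satisfy P1 and P3. Suitably scaled random sign matrices satisfy P3.

### 2.1 The threshold

Fix $t\ge3/2$. For a parameter $\zeta>0$ put
$$y=(t-1)\zeta,\qquad p=\frac{\zeta}{1+\zeta},\qquad q=1-p .$$
Let $\zeta_1<\zeta_2<\zeta_3$ be the positive solutions of
$$(t+1)y(2+\zeta)=1,\qquad y(3+2\zeta)=1,\qquad y(2+\zeta)=1, \tag{3}$$
respectively. Since $t\ge3/2$, we have $\zeta_2\le1/2$. For $\zeta\le\zeta_3$ we have $y<1/2$, and hence $tp<1$.

Define $\delta\in(0,1)$ and $U$ on two arcs:

$$
\begin{aligned}
&\text{Arc I},\ \zeta_1\le\zeta\le\zeta_2: && 1-\delta=\frac{(1-y)(1+2\zeta+y)}{2t(1+\zeta)}, && U=1+\frac{\delta}{tp},\\
&\text{Arc II},\ \zeta_2\le\zeta<\zeta_3: && 1-\delta=\frac{(1-y)^2}{t}, && U=\Big(\frac{1-y}{tp}\Big)^2 .
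\end{aligned}\tag{4}
$$

Lemma 1 below shows that the arcs meet at $\zeta_2$, and that $U$ decreases from $1/\rho_1$ to $1$, where $\rho_1=t-\sqrt{t^2-1}$.

**Definition 2.** For $\rho_1\le\rho<1$, let $\zeta$ be the parameter with $U=1/\rho$. For $0\le\rho\le\rho_1$, let $\zeta=\zeta_1$. The threshold $\Delta(t,\rho)$ is the corresponding value of $\delta$.

The threshold is nondecreasing in $\rho$, and
$$\Delta(t,\rho)=\sqrt{t^2-1}-(t-1)\qquad\text{for }0\le\rho\le\rho_1. \tag{5}$$

**Theorem 1.** *Let $t\ge3/2$, let $k\ge1$ and $s\ge tk+1$ be integers, and let $\rho\in[0,1)$ satisfy $\rho\|\Phi\|_2^2\le1$. Suppose that, for some $\varepsilon>0$,*
$$\delta_s+2\delta_1\le\Delta(t,\rho)-\varepsilon .$$
*Then there are $\gamma<1$ and $\tau$, depending only on $t,\rho,\varepsilon$, such that*
$$\|h_S\|_2\le\frac{\gamma}{\sqrt k}\|h_{S^c}\|_1+\tau\|\Phi h\|_2\qquad\text{for all }h\in\mathbb R^n,\ |S|\le k. \tag{6}$$
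*In particular, every $k$-sparse $\hat x$ is the unique solution of (1) with $\hat b=A\hat x$.*

The value $\rho=0$ is admissible for every matrix, and $\rho=m/n$ is admissible under P1. Under P3 the term $2\delta_1$ vanishes.

Inequality (6) is the $\ell_2$-robust null space property. By [6, Theorem 4.22], it has the following consequence. If $\|\Phi x-b\|_2\le\eta$ and $x^\#$ minimizes the $\ell_1$-norm under this constraint, then
$$\|x^\#-x\|_2\le \frac{C_1}{\sqrt k}\min_{|S|\le k}\|x_{S^c}\|_1+C_2\eta,$$
where $C_1,C_2$ depend only on $\gamma,\tau$.

**Theorem 2.** *Let $t\ge3/2$, let $\rho\in(0,1)$ be rational, and let $\varepsilon>0$. For every sufficiently large $k$ there is a matrix with $m/n=\rho$ which satisfies P1, P3 and*
$$\delta_{\lceil tk\rceil+1}\le\Delta(t,\rho)+\varepsilon,$$
*and for which some $k$-sparse $\hat x$ is not a solution of (1) with $\hat b=A\hat x$.*

### 2.2 The order $2k$

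For $t=2$ the parameter can be eliminated. On Arc I we have $(2U-4)/(2U-1)=(1-2p)^2$ and $\delta=2p(U-1)$. On Arc II we have $2\sqrt U=1/\zeta-\zeta$. With $\rho_2=(49-9\sqrt{17})/32\approx0.372$, this gives

$$
\boxed{\;\Delta(2,\rho)=\begin{cases}
\sqrt3-1, & 0\le\rho\le2-\sqrt3,\\[1mm]
\dfrac{1-\rho}{\rho}\Big(1-\sqrt{\dfrac{2-4\rho}{2-\rho}}\Big), & 2-\sqrt3\le\rho\le\rho_2,\\[3mm]
1-\dfrac12\Big(1-\dfrac{\sqrt{1+\rho}-1}{\sqrt\rho}\Big)^2, & \rho_2\le\rho<1.
\end{cases}\;}
$$

**Corollary 1.** *Under P1 and P3, and for $k\ge2$, problem (1) recovers every $k$-sparse vector if $\delta_{2k}<\Delta(2-1/k,\rho)$. For each rational $\rho\in(0,1)$, the best bound on $\delta_{2k}$ with this property tends to $\Delta(2,\rho)$ as $k\to\infty$.*

*Proof.* Apply Theorem 1 with $t=2-1/k$ and $s=2k$, and Theorem 2 with $t=2$. Then use $\delta_{2k}\le\delta_{2k+1}$ and the continuity of $\Delta$ in $t$. ∎

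Under P3 alone, the condition $\delta_{2k}<\Delta(2-1/k,0)$ suffices. By (5), this bound is $\sqrt3-1-\mathcal O(1/k)$, and it exceeds $1/\sqrt2$ for all $k\ge7$.

To compare with earlier work, note that under P1 the eigenvalues of $G_{JJ}$ with $|J|\le2k$ lie between $1-\delta_{2k}$ and $\min\{1+\delta_{2k},1/\rho\}$. After rescaling, the theorem of [3] applies when the ratio of these bounds is below $3+2\sqrt2$, that is, when
$$\delta_{2k}<\max\Big\{\frac1{\sqrt2},\ 1-\frac{3-2\sqrt2}{\rho}\Big\}. \tag{7}$$

**Table 1.** Bounds on $\delta_{2k}$ for matrices with orthonormal rows

| $\rho$ | Bound (2) | Bound (7) | Threshold under P3, $k\to\infty$ |
|---|---|---|---|
| $1/4$ | 0.179 | 0.707 | 0.732 |
| $1/3$ | 0.225 | 0.707 | 0.735 |
| $1/2$ | 0.303 | 0.707 | 0.767 |
| $3/4$ | 0.395 | 0.771 | 0.803 |
| $\to1$ | 0.465 | 0.828 | 0.828 |

### 2.3 Identities along the curve

The algebra needed for both theorems is collected in one lemma. Put
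$$\alpha=1-\delta,\qquad a=\frac{\delta}{t-1},\qquad M=(U-1)p,\qquad C=\frac{\alpha U}{U-\alpha},$$
and
$$Q(v)=Uv(v-a)+C\big((U-1)v+a\big).$$

**Lemma 1.** *The definitions (4) agree at $\zeta_2$. As $\zeta$ increases, $\delta$ increases from $1-\rho_1$ and $U$ decreases from $1/\rho_1$ to $1$. Moreover:*

- *(a) $Q(v)=U(v-\zeta)(v-\zeta')$, where $\zeta'>\zeta$ if $\zeta<\zeta_2$, and $\zeta'=\zeta$ on Arc II.*
- *(b) $tM\le\delta$, with equality on Arc I.*
- *(c) On Arc I, $Y:=(U+1)\zeta-a\ge0$, with equality exactly at $\zeta_1$.*
- *(d) On Arc I, $1/(tq)\ge a-\alpha$.*
- *(e) $(1-2p)\delta\ge(2-t)M$.*
- *(f) $1-2p+tp^2-\dfrac{M(1-tp)^2}{\delta+tM}=\delta q$.*

*Proof.* *Arc I.* Let $T=2t(1+\zeta)\delta=2t-1+2y+(t+1)y\zeta$. Then
$$U=1+\frac{T}{2t^2\zeta}=\frac{(1+2\zeta+y)(2t-1+y)}{2t^2\zeta},\qquad \frac CU=\frac{t\zeta(1-y)}{T}.$$
Set $\zeta'=(1-y)/\big(2(t-1)(1+\zeta)\big)$. The product and the sum of the roots of $Q$ are
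$$\frac{Ca}{U}=\zeta\zeta',\qquad a-\frac{C(U-1)}{U}=a-\frac{1-y}{2t}=\zeta+\zeta'.$$
Expanding also gives
$$
\begin{aligned}
2(t-1)(1+\zeta)(\zeta'-\zeta)&=1-y(3+2\zeta),\\
2t^2(t-1)(1+\zeta)\,Y&=(2t-1+y)\big((t+1)y(2+\zeta)-1\big),\\
2t(t-1)(1+\zeta)\Big(\frac1{tq}-a+\alpha\Big)&=(1-y)\big(t-2+(t+2)y\big).
\end{aligned}
$$
By (3), the first two lines prove (a) and (c). The third proves (d) for $t\ge2$. For $t<2$, we have $y\ge2/(5(t+1))$ by (3) and $\zeta\le1/2$. Hence $(t+2)y\ge8/15>2-t$, and (d) holds again.

Part (b) is the definition of $U$. Given (b), part (e) is equivalent to $\zeta\le t-1$, which holds since $\zeta\le1/2$.

Next, $2\delta=tq-2(t-1)+(t^2-1)/(tq)$, and $tq$ decreases from the value $\sqrt{t^2-1}$ at $\zeta_1$. So $\delta$ increases from $1-\rho_1$. At $\zeta_1$ we have $tp=\rho_1$, and hence $U=1/\rho_1$. The derivative of $U$ has the sign of $(t+1)y\zeta-(2t-1)$, which is negative because $y\zeta<1/4$.

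*Arc II.* Here
$$a=\frac{1+2\zeta-y\zeta}{t},\qquad U=\frac{(a-\zeta)^2}{\zeta^2},\qquad C=\frac{(a-\zeta)^2}{a},\qquad M=\frac{a(a-2\zeta)}{\zeta(1+\zeta)}.$$
The roots of $Q$ therefore have product $\zeta^2$ and sum $2\zeta$, which is (a). Also
$$\delta-tM=\frac{a\big(y(3+2\zeta)-1\big)}{\zeta(1+\zeta)},\qquad (1-2p)\delta-(2-t)M=\frac{a(1-y)(2y+t-2)}{t\zeta(1+\zeta)}.$$
The first identity proves (b). The second proves (e), since $y\ge1/(3+2\zeta_2)\ge1/4$. Monotonicity is clear from (4), and $U\to1$ as $\zeta\to\zeta_3$.

At $\zeta_2$ we have $1+2\zeta+y=2(1+\zeta)(1-y)$, so the two values of $\delta$ agree. Part (b) is an equality there on both arcs, so the two values of $U$ agree.

*Part (f).* Multiplying $Q(\zeta)=0$ by $(t-1)q^2(U-\alpha)/U$ gives
$$\delta(1-2p+tp^2-\delta q)+M(t-1-t\delta q)=0.$$
This is (f) with its denominator cleared. ∎

## 3 Diagonal Bounds on the Gram Matrix

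Under P3, the quadratic form of $G-I$ has no square terms. The following rounding lemma takes advantage of this. Its proof uses Schoenberg's representation of a conditionally negative semidefinite matrix by squared distances [11].

**Lemma 2.** *Let $f(x)=f_0+\sum_i\ell_ix_i+\sum_{i\ne j}c_{ij}x_ix_j$ with $c_{ij}=c_{ji}$, and let $s\ge1$ be an integer. If $f(1_J)\le0$ for all $|J|\le s$, then $f(\pi)\le0$ for all $\pi\in[0,1]^n$ with $\sum_i\pi_i\le s-1$.*

*Proof.* After adding variables on which $f$ does not depend, it suffices to treat $\sum_i\pi_i=s-1$. Let $\pi$ maximize $f$ over this polytope, and suppose that $f(\pi)>0$.

Let $J=\{i:\pi_i=1\}$ and $F=\{i:0<\pi_i<1\}$. The hypothesis forces $F\ne\emptyset$. So $r=\sum_{i\in F}\pi_i=s-1-|J|$ is a positive integer, and $|F|\ge r+1$.

Let $\Gamma=(c_{ij})$, with zero diagonal. By first-order optimality, the partial derivatives of $f$ at $\pi$ have a common value $\lambda$ on $F$. For $d$ supported on $F$ this gives
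$$f(\pi+d)=f(\pi)+\lambda\sum_id_i+d^{\mathsf T}\Gamma d. \tag{8}$$
By maximality, $\langle d,d'\rangle=-d^{\mathsf T}\Gamma d'$ is positive semidefinite on the vectors supported on $F$ whose entries sum to zero. Write $|\cdot|$ for its seminorm.

For $i\in F$ let $u_i=e_i-\pi_F/r$, where $e_i$ is the $i$th coordinate vector. Then $\sum_{i\in F}\pi_iu_i=0$ and $|u_i-u_j|^2=2\Gamma_{ij}$. Consequently, for every $d$ supported on $F$,
$$d^{\mathsf T}\Gamma d=\Big(\sum_id_i\Big)\Big(\sum_id_i|u_i|^2\Big)-\Big|\sum_id_iu_i\Big|^2. \tag{9}$$

Put $V=\sum_{i\in F}\pi_i|u_i|^2$. Taking $d=-\pi_F$ in (8) and (9) yields
$$0\ge f(1_J)=f(\pi)-r(\lambda-V),$$
so $\lambda>V$. Now take $d=1_K-\pi_F$, where $K\subseteq F$ and $|K|=r+1$. Since $|J\cup K|=s$,
$$0\ge f(1_{J\cup K})=f(\pi)+\lambda-V-\Omega(K),\qquad \Omega(K)=\Big|\sum_{i\in K}u_i\Big|^2-\sum_{i\in K}|u_i|^2 .$$
Thus $\Omega(K)>0$ for every such $K$. We show that this is impossible.

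Choose $K$ to minimize $\Omega$, and put
$$\sigma=\sum_{i\in K}u_i,\qquad w=\sum_{i\in K}\pi_iu_i,\qquad \mu=\sum_{l\in F\setminus K}\pi_l .$$
Then $\sum_{i\in K}(1-\pi_i)=\mu+1$ and $\sum_{l\in F\setminus K}\pi_lu_l=-w$.

If $\mu=0$, then $K=F$ and $\sigma=\sum_{i\in K}(1-\pi_i)u_i$ is a convex combination. Hence $|\sigma|^2\le\sum_{i\in K}|u_i|^2$.

If $\mu>0$, exchanging $i\in K$ for $l\in F\setminus K$ cannot decrease $\Omega$, so $\langle u_l-u_i,\sigma-u_i\rangle\ge0$. Multiplying by $\pi_l(1-\pi_i)$ and summing over $i$ and $l$ gives
$$0\le\sum_{i\in K}(1-\pi_i)\langle-w-\mu u_i,\ \sigma-u_i\rangle=-|w|^2-\mu|\sigma|^2+\mu\sum_{i\in K}(1-\pi_i)|u_i|^2 .$$
Again $|\sigma|^2\le\sum_{i\in K}|u_i|^2$.

In both cases $\Omega(K)\le0$, a contradiction. ∎

**Lemma 3.** *Let $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_n)$ with $0<\pi_i\le1$ and $\sum_i\pi_i\le s-1$. Then*
$$-(\delta_s+2\delta_1)\,\Pi^{-1}\preceq G-I\preceq(\delta_s+2\delta_1)\,\Pi^{-1}. \tag{10}$$

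*Proof.* Let $E$ be the off-diagonal part of $G$. Then $\|E_{JJ}\|_2\le\delta_s+\delta_1$ for $|J|\le s$. Given $w\in\mathbb R^n$, put $g=\Pi^{-1}w$. For either choice of sign, the polynomial
$$f(x)=\pm\sum_{i\ne j}E_{ij}g_ig_jx_ix_j-(\delta_s+\delta_1)\sum_ig_i^2x_i$$
satisfies the hypothesis of Lemma 2. The conclusion $f(\pi)\le0$ reads
$$|w^{\mathsf T}Ew|\le(\delta_s+\delta_1)\,w^{\mathsf T}\Pi^{-1}w.$$
The diagonal of $G-I$ contributes at most $\delta_1\|w\|_2^2\le\delta_1w^{\mathsf T}\Pi^{-1}w$ in absolute value. ∎

## 4 Recovery Below the Threshold

We apply Lemma 3 twice, with weights adapted to the vector $h$. This reduces (6) to the nonnegativity of a scalar quadratic.

*Proof of Theorem 1.* Take $\zeta$, $\delta=\Delta(t,\rho)$ and $U$ from Definition 2, and use the notation of Lemma 1.

If $h_{S^c}=0$, then $\|h_S\|_2\le\alpha^{-1/2}\|\Phi h\|_2$. Otherwise, scale $h$ so that $\|h_{S^c}\|_1=k$, and discard the columns on which $h$ vanishes. Write $v_i=|h_i|$.

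*Step 1: the diagonal matrices.* Define
$$
\pi_i=\begin{cases}1,&i\in S,\\ \min\{1,(t-1)v_i\},&i\notin S,\end{cases}\qquad
\pi_i'=\begin{cases}tp,&i\in S,\\ \min\{1,tqv_i\},&i\notin S.\end{cases}
$$
Both vectors have entries in $(0,1]$ and sum to at most $tk\le s-1$.

Let $X=U(\zeta'-\zeta)$. Set $\omega=X/(X+Y)$ on Arc I and $\omega=0$ on Arc II. By Lemma 1(a,c), $\omega$ is well defined, lies in $[0,1]$, and equals $1$ at $\zeta_1$. Define diagonal matrices $L$ and $W$ by
$$L_i=1-\frac{\delta}{\pi_i},\qquad W_i=(1-\omega)U+\omega\Big(1+\frac{\delta}{\pi_i'}\Big).$$
Then $L_i\le\alpha<1\le W_i$. Whenever $\omega<1$, we have $U=1/\rho$ and therefore $G\preceq UI$. Together with Lemma 3 this gives
$$L+\varepsilon I\preceq G\preceq W. \tag{11}$$

*Step 2: a coordinatewise estimate.* We claim that
$$\sum_ih_i^2\,\frac{L_iW_i}{W_i-L_i}\ge C\big(\|h_S\|_2^2-k\big). \tag{12}$$
For $i\in S$ we have $L_i=\alpha$ and, by (4), $W_i=U$. So the $i$th term equals $Ch_i^2$. Since $\sum_{i\notin S}v_i=k$, it remains to show for $i\notin S$ and $v=v_i$ that
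$$v\,\frac{L_iW_i}{W_i-L_i}\ge-C. \tag{13}$$
This is clear if $L_i\ge0$. Assume $L_i<0$, so that $v<a$ and $vL_i=v-a$.

Suppose first that $\omega>0$ and $tqv>1$. Then we are on Arc I, and Lemma 1(d) gives
$$v\,\frac{L_iW_i}{W_i-L_i}\ge vL_i\ge\frac1{tq}-a\ge-\alpha\ge-C.$$

In the remaining cases $vW_i=Uv-\omega(U-1)(v-\zeta)$, because $\delta/(tq)=(U-1)\zeta$ on Arc I. After multiplication by $v(W_i-L_i)$, inequality (13) becomes $R(v)\ge0$, where
$$R(v)=(vL_i)(vW_i)+C(vW_i-vL_i)=Q(v)-\omega(U-1)(v-\zeta)(v-a+C).$$
This quadratic vanishes at $\zeta$ and has leading coefficient $U-\omega(U-1)\ge1$.

On Arc II, $R=Q$ has a double root at $\zeta$. On Arc I, the sum of the roots of $Q$ gives $Ua-C(U-1)=U(\zeta+\zeta')$. Hence $(U-1)(a-C-\zeta)=X+Y$, and
$$R'(\zeta)=-X+\omega(X+Y)=0.$$
In both cases $R$ is a positive multiple of $(v-\zeta)^2$. This proves (12).

*Step 3: two test vectors.* Let
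$$x_i=\frac{W_ih_i}{W_i-L_i},\qquad z_i=\frac{L_ih_i}{W_i-L_i}.$$
Then $x-z=h$, and $x^{\mathsf T}Lx-z^{\mathsf T}Wz$ equals the left-hand side of (12). On the set $B=\{i:L_i\ge0\}\supseteq S$ we have $|x_i|\ge|h_i|$. Therefore (11) and (12) give
$$C\big(\|h_S\|_2^2-k\big)+\varepsilon\|h_B\|_2^2\le\|\Phi x\|_2^2-\|\Phi z\|_2^2\le2\|\Phi z\|_2\|\Phi h\|_2+\|\Phi h\|_2^2. \tag{14}$$

For $i\in B$ we have $W_i-L_i\ge\delta W_i$, so $W_iz_i^2\le h_i^2/\delta^2$. For $i\notin B$ we have $W_iz_i^2\le v_i^2|L_i|\le av_i$. With $c=\max\{\delta^{-2},a\}$, it follows that $\|\Phi z\|_2^2\le c(\|h_B\|_2^2+k)$. Hence
$$2\|\Phi z\|_2\|\Phi h\|_2\le\frac\varepsilon3\big(\|h_B\|_2^2+k\big)+\frac{3c}{\varepsilon}\|\Phi h\|_2^2 .$$
Insert this in (14), and use $\|h_B\|_2\ge\|h_S\|_2$ and $k=\|h_{S^c}\|_1^2/k$. We obtain
$$\Big(C+\frac{2\varepsilon}3\Big)\|h_S\|_2^2\le\Big(C+\frac\varepsilon3\Big)\frac{\|h_{S^c}\|_1^2}{k}+\Big(1+\frac{3c}\varepsilon\Big)\|\Phi h\|_2^2 .$$
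This proves (6) with $\gamma^2=(3C+\varepsilon)/(3C+2\varepsilon)$.

Finally, let $\hat x$ be supported on $S$, and suppose that $\Phi h=0$ and $\|\hat x+h\|_1\le\|\hat x\|_1$. Then
$$\|h_{S^c}\|_1\le\|h_S\|_1\le\sqrt k\,\|h_S\|_2\le\gamma\|h_{S^c}\|_1,$$
so $h=0$. ∎

## 5 Failure Above the Threshold

We build a small Gram matrix with an unfavourable null vector and embed it in a tight frame. The embedding is provided by the next lemma.

**Lemma 4.** *Let $\rho\in(0,1)$ be rational, let $0\preceq G_0\preceq\rho^{-1}I$, and let $\eta>0$. There is a matrix $\Phi\in\mathbb R^{m\times n}$ with $m/n=\rho$ and $\Phi\Phi^{\mathsf T}=\rho^{-1}I$ whose Gram matrix has leading block $G_0$ and differs from $G_0\oplus I$ by at most $\eta$ in each entry. If $G_0$ has unit diagonal, then all columns of $\Phi$ have unit norm.*

*Proof.* Let $n'$ be a large power of two. Pad $G_0$ with an identity block, of size less than the denominator of $\rho$, so that its size $N$ makes $m=\rho(N+n')$ an integer. For large $n'$ we have $N\le m\le n'$.

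Write $G_0=O^{\mathsf T}\operatorname{diag}(g_1,\dots,g_N)O$ with $O$ orthogonal, and put $g_l=0$ for $N<l\le m$. Let $H$ consist of $m$ distinct rows of an $n'\times n'$ Hadamard matrix. Set $\Phi=[\Phi_0\ \ \Phi_1]$, where
$$\Phi_0=\begin{bmatrix}\operatorname{diag}(\sqrt{g_1},\dots,\sqrt{g_N})\,O\\0\end{bmatrix},\qquad \Phi_1=\frac1{\sqrt{n'}}\operatorname{diag}\Big(\sqrt{\rho^{-1}-g_l}\Big)_{l\le m}H .$$
Then $\Phi\Phi^{\mathsf T}=\rho^{-1}I$ and $\Phi_0^{\mathsf T}\Phi_0=G_0$.

Every column of $\Phi_1$ has squared norm $(m/\rho-\operatorname{tr}G_0)/n'$. This tends to $1$ as $n'\to\infty$, and it equals $1$ if $G_0$ has unit diagonal. The entries of $\Phi_0^{\mathsf T}\Phi_1$ are $\mathcal O(1/\sqrt{n'})$.

Two distinct columns $i,j$ of $\Phi_1$ have inner product
$$\frac1{\rho n'}\sum_lH_{li}H_{lj}+\mathcal O(1/n').$$
Choose the $m$ rows at random. The sum then consists of $m$ terms drawn without replacement from a balanced population of signs. By Hoeffding's inequality [8], its absolute value exceeds $u$ with probability at most $2e^{-u^2/(2m)}$. Take $u=\sqrt{6m\log n'}$. A union bound gives a choice of rows for which all these sums are at most $u$ in absolute value. Taking $n'$ large completes the proof. ∎

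*Proof of Theorem 2.* Take the parameters of Definition 2, so that $1<U\le1/\rho$. Let $s=\lceil tk\rceil+1$ and $N=\lceil k/p\rceil$. Since $tp<1$, we have $N\ge s$ for large $k$. Asymptotic notation refers to $k\to\infty$.

*Step 1: the construction.* Let $S=\{1,\dots,k\}$, and in $\mathbb R^N$ define
$$h=1_S-\frac{k-\sqrt k}{N}\mathbf 1,\qquad P_h=I-\frac{hh^{\mathsf T}}{\|h\|_2^2},\qquad \widetilde G=P_h\Big(I+\frac{U-1-k^{-1/2}}{N}\mathbf 1\mathbf 1^{\mathsf T}\Big)P_h .$$
For large $k$,
$$\widetilde Gh=0,\qquad 0\preceq\widetilde G\preceq(U-k^{-1/2})I,\qquad \|h_S\|_1-\|h_{S^c}\|_1=\mathbf 1^{\mathsf T}h=\sqrt k .$$

The diagonal part $D$ of $\widetilde G$ is $I+\mathcal O(1/k)$. Hence $G_0=D^{-1/2}\widetilde GD^{-1/2}$ has unit diagonal and satisfies $0\preceq G_0\preceq\rho^{-1}I$ for large $k$. Its null vector $h'=D^{1/2}h$ satisfies $\|h'-h\|_1=\mathcal O(1)$, so
$$\|h'_S\|_1>\|h'_{S^c}\|_1. \tag{15}$$

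*Step 2: the restricted isometry constant.* Put $g=(1_S-p\mathbf 1)/\sqrt{qk}$. We have $\|h\|_2^2=(q+o(1))k$ and $\|P_h\mathbf 1-\mathbf 1\|_2=\mathcal O(1)$. In the spectral norm, therefore,
$$G_0=I-gg^{\mathsf T}+\frac Mk\mathbf 1\mathbf 1^{\mathsf T}+o(1). \tag{16}$$
Let $|J|=s$ and $|J\cap S|=\varphi k$, where $0\le\varphi\le1$. By (16) and Lemma 1(b), the largest eigenvalue of $(G_0)_{JJ}$ is at most $1+tM+o(1)\le1+\delta+o(1)$.

For the smallest eigenvalue, consider the $s\times s$ matrix $Z=\delta I+(M/k)\mathbf 1\mathbf 1^{\mathsf T}$, which has bounded norm. The Sherman–Morrison formula gives, uniformly in $J$,
$$g_J^{\mathsf T}Z^{-1}g_J=\frac{\psi(\varphi)}{\delta q}+o(1),\qquad \psi(\varphi)=\varphi(1-2p)+tp^2-\frac{M(\varphi-tp)^2}{\delta+tM}.$$
For $\varphi\le1$, concavity and Lemma 1(e) give
$$\psi'(\varphi)\ge\psi'(1)=\frac{(1-2p)\delta-(2-t)M}{\delta+tM}\ge0 .$$
So $\psi(\varphi)\le\psi(1)=\delta q$, by Lemma 1(f). It follows that $g_Jg_J^{\mathsf T}\preceq(1+o(1))Z$. By (16), $(G_0)_{JJ}\succeq(1-\delta-o(1))I$.

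*Step 3: the embedding.* Fix $k$ so large that all $s\times s$ principal submatrices of $G_0-I$ have norm at most $\delta+\varepsilon/2$. Apply Lemma 4 with $\eta=\varepsilon/(2s)$, and let $A=\sqrt\rho\,\Phi$. Then P1 and P3 hold, and $\delta_s\le\delta+\varepsilon$.

Extend $h'$ by zeros, so that $Ah'=0$. The $k$-sparse vector $\hat x=h'_S$ has the same measurements as $-h'_{S^c}$. By (15), the latter has a smaller $\ell_1$-norm. ∎

The same embedding shows that the gain over (7) is due to P3. Take $h$ as above with $p=1-1/\sqrt2$, and let $G_0=\beta P_h$ with $\beta=\min\{1+1/\sqrt2,1/\rho\}$. This is essentially the example of [4]. Its $2k\times2k$ principal submatrices have eigenvalues in $[\beta(3-2\sqrt2)-o(1),\beta]$. By Lemma 4, the bound (7) cannot be increased for large $k$ under P1 alone.

## 6 Preconditioned Conjugate Gradient Method

The Newton systems of [7] have size $2n$. By Theorem 4 there, their preconditioned spectrum consists of the eigenvalue $1$ and the spectrum of $P^{-1}H$, where
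$$H=\Theta^{-1}+A^{\mathsf T}A,\qquad P=\Theta^{-1}+\rho I,\qquad \rho=m/n,$$
and $\Theta$ is a positive diagonal matrix of size $n$.

Lemma 1 of [7] assumes P1, $\rho\le1/2$, and that exactly $l$ entries of $\Theta^{-1}$ lie below a cut-off $C_0$. It gives
$$|\lambda-1|\le\delta_l+\frac{(3-\rho)^2}{4\rho\,\delta_lC_0}$$
for every eigenvalue $\lambda$ of $P^{-1}H$. Lemma 3 gives a complementary estimate which needs neither P1 nor a cut-off. It replaces the count $l$ by
$$d(\Theta)=\sum_{j=1}^n\frac{\rho\Theta_j}{1+\rho\Theta_j}.$$

**Theorem 3.** *If $s\ge2$ is an integer and $d(\Theta)\le s-1$, then every eigenvalue $\lambda$ of $P^{-1}H$ satisfies*
$$|\lambda-1|\le\delta_s+2\delta_1 .$$
*Conversely, for every $s\ge2$, rational $\rho\in(0,1)$ and $\varepsilon\in(0,1)$, there are a matrix $A$ satisfying P1 and P3 and a $\Theta$ with $d(\Theta)\le s-1$ such that some eigenvalue satisfies $\lambda-1\ge(1-\varepsilon)\delta_s>0$.*

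*Proof.* Put $\pi_j=\rho\Theta_j/(1+\rho\Theta_j)$. Then $P=\rho\,\Pi^{-1}$ and $H-P=\rho(G-I)$, so the upper bound is (10).

For the converse, take the $N\times N$ matrix $G_0=(1-c)I+c\,\mathbf 1\mathbf 1^{\mathsf T}$, where $N\ge s$ and $c\in(0,1)$ satisfies $1+(N-1)c\le1/\rho$. Lemma 4 completes it to a matrix with
$$(s-1)c\le\delta_s\le(s-1)c+s\eta.$$
Choose $\Theta$ so that $\pi_j=(s-1)/(N+1)$ for $j\le N$, and so that the remaining $\pi_j$ sum to at most $(s-1)/(N+1)$. Then $d(\Theta)\le s-1$. For $w=1_{\{1,\dots,N\}}$ we get
$$\lambda_{\max}-1\ge\frac{w^{\mathsf T}(G-I)w}{w^{\mathsf T}\Pi^{-1}w}=(s-1)c\,\frac{N-1}{N+1}.$$
It remains to take $N$ large, then $c$ as above, and then $\eta$ small. ∎

## 7 Conclusions

We have determined how far the recovery condition (2) can be raised for large sparsity. With orthonormal rows alone, the limit is (7). With normalized columns as well, it is the curve $\Delta(2,\rho)$, which never falls below $\sqrt3-1$. In particular, the constant $1/\sqrt2$ is not optimal for matrices with unit columns. The diagonal bounds behind this result also control the preconditioner of [7], and sharply so for normalized columns.

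Two questions remain open. Our condition for every $k$ uses $\delta_{2k+1}$, and we do not know whether $\delta_{2k}<\sqrt3-1$ suffices for every $k$. We have also not treated orders $tk$ with $t<3/2$. Like other restricted isometry conditions, our thresholds concern the worst matrix in a class, and particular random ensembles can recover much more than such conditions certify [2].
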